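# Short derivations of a convex underestimator for quadratic problems and of an envelope formula for bounded separable problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Locatelli derived a convex underestimator of a quadratic function over a quadratically constrained region by dualizing the inner problem in the maximin description of the convex envelope. His main theorem evaluates the resulting bound. We obtain this evaluation from one midpoint inequality and one tangent plane, with no assumption on the quadratic data. The same lines show that the bound is identical for all families of finite convex trial functions that contain the linear ones. We also give a direct proof of his second theorem, an envelope formula for separable problems, when the region is bounded, and of two versions for unbounded regions under regularity conditions. An example shows that this formula is false under its original hypotheses alone. In both theorems the maximum must in general be read as a supremum.

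**Keywords** Convex underestimators · Convex envelopes · Quadratic programming · Lagrangian bounds · Separable functions

## 1 Introduction

Branch-and-bound methods for nonconvex problems need convex functions that lie below a given function $f$ on a region $X\subseteq\mathbb R^n$. The largest such function is the convex envelope

$$Conv_{f,X}(x)=\sup\{c(x):\ c \text{ convex},\ c\le f \text{ on } X\}.\tag{1}$$

Here $c:\mathbb R^n\to[-\infty,+\infty]$ is called convex when its epigraph is convex, and we set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. If $X$ is nonempty and compact and $f$ is continuous, affine functions suffice in (1) [1, Theorem 12.1 and Corollary 17.2.1], so that

$$Conv_{f,X}(x)=\sup_{c\ \text{linear}}\Big\{c(x)+\min_{y\in X}\,[f(y)-c(y)]\Big\}.\tag{2}$$

Locatelli [2] lets the trial function $c$ in (2) range over a larger family of convex functions and replaces the inner minimum by a dual bound. His main result, Theorem 2.1, concerns quadratic data. It evaluates the bound so obtained, which turns out to be the supremum $U_{f,X}$ of the convex Lagrangians. He credits this underestimator to Ben-Ameur, Ouorou and Wang [3]. The link between convex Lagrangians and semidefinite relaxations goes back at least to Fujie and Kojima [4].

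That theorem has two parts. The first is that $U_{f,X}$ is a convex underestimator. This has a well-known two-line proof, which we repeat and do not claim to improve. The second is that $U_{f,X}$ equals the dualized maximin bound. This identity is what the proof in [2] establishes, and it is what the quadratic envelope results of that paper rely on.

In [2] the identity is proved through a Schur complement with a separate degenerate case, the elimination of a matrix variable, and the completion of a square. That linear trial functions give the same bound is a further result there, based on a lemma of Helton and Nie [5]. The closest other argument we know is in the proof of Lemma 1 of Wang and Kılınç-Karzan [6], where the case of linear trial functions follows from a minimax theorem under a definiteness assumption. Their shorter proof in [7, Lemma 1] treats the primal counterpart, namely the projection of the semidefinite relaxation, by strong conic duality.

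The other theorem of [2], Theorem 4.1, gives the envelope of certain separable composite functions and extends the linear case studied in [8]. Its proof combines a hidden convexity theorem of Ben-Tal, den Hertog and Laurent [9] with Lagrangian duality, inverts the derivatives of the univariate functions, and then eliminates three vectors of variables.

We prove both theorems by writing $x$ as a convex combination of well-chosen points.

- For quadratic problems the points are $x\pm v$. One inequality then gives the identity for all families of finite convex trial functions containing the linear ones. No matrix manipulation, minimax theorem, strong duality or regularity assumption is needed.
- For separable problems the points are the vertices of a box, at all of which $f$ has the same value. This expresses the envelope as the value of a convex program, whose Wolfe dual [10] is the formula of [2]. We show that the two values agree when $X$ is bounded, and also under two other sets of conditions. Some such condition is necessary, since the formula can fail for unbounded $X$.

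The ingredients are not new. The first argument rests on the standard fact that a quadratic function bounded from below is convex. The box argument was used for sign-invariant sets by Kim, Tawarmalani and Richard [11, Theorem 2.3], and we apply it to the relaxation of [9]. Obtaining multipliers from a quadratic penalty is classical [12, 13]. Our contribution is the shorter route to the two theorems, together with the corrections to their statements.

Section 2 deals with quadratic problems and Sect. 3 with separable ones. The two sections can be read independently.

## 2 Quadratic problems

Let $Q_0,\dots,Q_K$ be symmetric matrices, and let

$$f(x)=\tfrac12x^\top Q_0x,\qquad q_i(x)=\tfrac12x^\top Q_ix+p_i^\top x-d_i,\qquad X=\{x:\ q_i(x)\le0,\ i=1,\dots,K\}.$$

For $\nu\in\mathbb R^K$ we denote the Lagrangian and its Hessian by

$$L_\nu=f+\sum_{i=1}^K\nu_iq_i,\qquad Q(\nu)=Q_0+\sum_{i=1}^K\nu_iQ_i .$$

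The function in [2, Theorem 2.1] is

$$U_{f,X}(x)=\sup\{L_\nu(x):\ \nu\ge0,\ Q(\nu)\succeq O\}.\tag{3}$$

### 2.1 The convex underestimator

For a convex function $c:\mathbb R^n\to\mathbb R$, the Lagrangian bound for the inner problem in (2) is

$$D(c)=\sup\{\eta\in\mathbb R:\ c+\eta\le L_\nu \text{ on } \mathbb R^n \text{ for some } \nu\ge0\}.\tag{4}$$

For quadratic $c$ this is the semidefinite bound used in [2] (see Remark 2.1).

**Theorem 2.1** *The function $U_{f,X}$ is a convex underestimator of $f$ over $X$. Moreover, if $\mathcal H$ is any family of convex functions $\mathbb R^n\to\mathbb R$ containing the linear ones, then*

$$\sup_{c\in\mathcal H}\,[c(x)+D(c)]=U_{f,X}(x)\qquad\text{for all } x\in\mathbb R^n.\tag{5}$$

*Proof* Each $L_\nu$ in (3) is convex and is at most $f$ on $X$. Hence the same is true of their supremum.

Let $c\in\mathcal H$, $\nu\ge0$ and $c+\eta\le L_\nu$. Since $x$ is the midpoint of $x\pm v$, convexity of $c$ gives

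$$c(x)+\eta\ \le\ \tfrac12\big[L_\nu(x+v)+L_\nu(x-v)\big]\ =\ L_\nu(x)+\tfrac12v^\top Q(\nu)v\qquad\text{for all } v.$$

Scaling $v$ shows that $Q(\nu)\succeq O$, and $v=0$ then gives $c(x)+\eta\le L_\nu(x)\le U_{f,X}(x)$. This proves "$\le$" in (5).

Conversely, let $\nu$ be feasible in (3), and write the tangent plane of $L_\nu$ at $x$ as $c+\eta$ with $c$ linear. It lies below the convex function $L_\nu$, so $c(x)+D(c)\ge c(x)+\eta=L_\nu(x)$. This proves "$\ge$". □

**Remark 2.1** We check that (5) is the identity proved in [2]. The trial functions there are $c(y)=\frac12y^\top\Gamma y+\alpha^\top y$ with $\Gamma\succeq O$. (The factor $\frac12$ is missing from the outer term of formulas (8) and (11) of [2], but is present in the computation that follows them.) The dual problem (10) of [2] maximizes $\eta=\beta-\nu^\top d$ over $\nu\ge0$ and $\beta\in\mathbb R$, subject to

$$\frac12\begin{pmatrix}Q(\nu)-\Gamma&\sum_i\nu_ip_i-\alpha\\ (\sum_i\nu_ip_i-\alpha)^\top&-2\beta\end{pmatrix}\succeq O.$$

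By homogeneity and continuity, this constraint holds exactly when the associated quadratic form is nonnegative at all vectors $(y,1)$. Its value at $(y,1)$ is $L_\nu(y)-c(y)-\eta$. Thus the dual problem has value $D(c)$, and the bound (11) of [2] is the left-hand side of (5).

Since the right-hand side of (5) does not depend on $\mathcal H$, we also obtain the equality of the affine and quadratic bounds, which [2] deduces from its Proposition 3.1.

**Remark 2.2** In [2] it is assumed that $X$ has nonempty interior and that $Q_j\succ O$ for some $j\ge1$. The second condition makes a large multiple of the $j$th unit vector feasible in (3), so $U_{f,X}$ is then finite on $X$. If in addition $q_i(x)<0$ for all $i$, the supremum is attained, because $\nu\mapsto L_\nu(x)$ has compact upper level sets on the feasible region.

In [2] formula (3) is written with a maximum. At boundary points of $X$ the maximum may not exist.

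**Example 2.1** Let $f(x)=x_1x_2$, $q_1(x)=\frac12(x_1^2+x_2^2-3)$ and $q_2(x)=\frac12(x_1^2-1)$. The assumptions of [2] hold. At $x=(1,0)\in X$, problem (3) asks for the supremum of $-\nu_1$ subject to $\nu\ge0$ and $\nu_1(\nu_1+\nu_2)\ge1$. This supremum is $0$ and is not attained.

### 2.2 When the underestimator is the envelope

The following criterion turns exactness results for the dual bound into envelope formulas, as is done in [2, Sect. 2.2]. Only linear perturbations of $f$ have to be examined.

**Corollary 2.1** *Let $X$ be nonempty and compact. If $D(c)=\min_X(f-c)$ for every linear function $c$, then $U_{f,X}=Conv_{f,X}$.*

*Proof* Take $\mathcal H$ to be the family of linear functions in (5) and compare with (2). □

## 3 General separable problems

Let $F(x)=(f_1(x_1),\dots,f_n(x_n))$, $G=(g_1,\dots,g_k)$ and $m\in\mathbb R^k$. We now consider

$$f(x)=h(F(x)),\qquad X=\{x\in\mathbb R^n:\ G(F(x))\le m\}.$$

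The following assumption is in force throughout this section.

**Assumption 3.1** Each $f_i:\mathbb R\to\mathbb R$ is convex and tends to $+\infty$ at $\pm\infty$. The functions $h,g_1,\dots,g_k:\mathbb R^n\to\mathbb R$ are convex and differentiable.

In [2] the $f_i$ are also strictly convex and differentiable, and $X$ has nonempty interior. We do not need these conditions. Let

$$L(t,\gamma)=h(t)+\gamma^\top(G(t)-m),\qquad w_{t,\gamma}(x)=L(t,\gamma)+\nabla_tL(t,\gamma)^\top(F(x)-t),$$

and

$$W(x)=\sup\{w_{t,\gamma}(x):\ t\in\mathbb R^n,\ \gamma\ge0,\ \nabla_tL(t,\gamma)\ge0\}.\tag{6}$$

Theorem 4.1 of [2] asserts that $Conv_{f,X}=W$, with a maximum in (6).

### 3.1 The envelope formula

We start from a simpler expression for the envelope. Let

$$V(x)=\inf_{t\in T(x)}h(t),\qquad T(x)=\{t:\ t\ge F(x),\ G(t)\le m\}.\tag{7}$$

**Proposition 3.1** *Under Assumption 3.1, $Conv_{f,X}=V$ on $\mathbb R^n$. Moreover, $T(x)\subseteq F(X)$ for every $x$.*

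*Proof* The set $\{(x,t):t\in T(x)\}$ and the function $h$ are convex, so $V$ is convex. The choice $t=F(x)$ shows that $V\le f$ on $X$.

Now let $c$ be any convex underestimator and let $t\in T(x)$. For each $i$, the set $\{s:f_i(s)\le t_i\}$ is a compact interval containing $x_i$, and by continuity $f_i=t_i$ at its endpoints. Thus $x$ lies in a box whose vertices $v$ all satisfy $F(v)=t$. These vertices belong to $X$, so $t\in F(X)$ and $c(v)\le f(v)=h(t)$. Since $x$ is a convex combination of them, $c(x)\le h(t)$. Hence $c\le V$. □

It remains to compare the convex program (7) with its dual (6).

**Theorem 3.1** *Let Assumption 3.1 hold and let $x\in X$. Then $Conv_{f,X}(x)=W(x)$ in each of the following cases:*

*(a) $X$ is bounded or, more generally, the set of minimizers of (7) is nonempty and bounded;*

*(b) problem (7) has a minimizer satisfying the Karush–Kuhn–Tucker (KKT) conditions.*

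*In case (b) the supremum in (6) is attained.*

*Proof* By Proposition 3.1 we must show that $W(x)=V(x)$. If $(t,\gamma)$ is feasible in (6), $y\in\mathbb R^n$ and $s\in T(y)$, then

$$h(s)\ \ge\ L(s,\gamma)\ \ge\ L(t,\gamma)+\nabla_tL(t,\gamma)^\top(s-t)\ \ge\ w_{t,\gamma}(y).\tag{8}$$

Hence $W\le V$ everywhere.

(a) If $X$ is bounded, then $T(x)\subseteq F(X)$ is nonempty and compact, so the more general condition holds. Let $B$ be a closed ball containing all minimizers of (7) in its interior. The function

$$P(t)=\|(G(t)-m)_+\|^2+\|(F(x)-t)_+\|^2,$$

where $(\cdot)_+$ is the componentwise positive part, is differentiable and vanishes exactly on $T(x)$. For $r=1,2,\dots$, let $t^r$ minimize $h+rP$ over $B$. Then $h(t^r)+rP(t^r)\le V(x)$, and so $P(t^r)\to0$. Pass to a convergent subsequence. Its limit is a minimizer of (7), so $h(t^r)\to V(x)$ and $t^r$ is interior to $B$ for large $r$. The gradient of $h+rP$ then vanishes at $t^r$. With $\gamma^r=2r(G(t^r)-m)_+$, this reads

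$$\nabla_tL(t^r,\gamma^r)=2r(F(x)-t^r)_+\ge0 .$$

Thus $(t^r,\gamma^r)$ is feasible in (6), and

$$W(x)\ \ge\ w_{t^r,\gamma^r}(x)=h(t^r)+2rP(t^r)\ \ge\ h(t^r)\to V(x).$$

(b) The KKT conditions at a minimizer $t$ provide $\gamma,\lambda\ge0$ with $\nabla_tL(t,\gamma)=\lambda$ and $\gamma^\top(G(t)-m)=\lambda^\top(F(x)-t)=0$. So $(t,\gamma)$ is feasible in (6) and $w_{t,\gamma}(x)=h(t)=V(x)$. □

**Remark 3.1** If $f_i(s)=\frac12s^2$ and $h$ and $G$ are linear, then (6) is (3) for diagonal matrices $Q_i$ and $p_i=0$. Case (a) therefore contains Corollary 2.1 of [2], without any appeal to the exactness of a semidefinite relaxation.

### 3.2 The role of the hypotheses

Theorem 3.1 has hypotheses that are absent from [2, Theorem 4.1]. The next example shows that the original statement is false.

**Example 3.1** Let $n=2$, $k=1$, $f_1(s)=f_2(s)=s^2$, and

$$h(t)=(t_1-3)^2,\qquad g_1(t)=t_1+e^{-t_2},\qquad m=2.$$

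The origin is interior to $X$, and all the hypotheses of [2] hold. On $X$ we have $x_1^2<2$, so the constant $1$ underestimates $f$. Hence the envelope at the origin is at least $1$, even if only affine underestimators are allowed. On the other hand, the constraint

$$\nabla_tL(t,\gamma)=\big(2(t_1-3)+\gamma,\ -\gamma e^{-t_2}\big)\ge0$$

forces $\gamma=0$ and $t_1\ge3$. Then $w_{t,0}(0)=9-t_1^2$, so $W(0)=0$.

Even for bounded $X$, the supremum in (6) need not be a maximum.

**Example 3.2** With the same $f_i$, let $h(t)=-t_2$, $g_1(t)=t_1^2+t_2^2$, $m=1$ and $x=(1,0)$. Then $T(x)=\{(1,0)\}$, so $W(x)=V(x)=0$. However, every feasible pair in (6) has $2\gamma t_2\ge1$, and therefore $w_{t,\gamma}(x)=-\gamma[(t_1-1)^2+t_2^2]<0$.

The proof in [2] invokes Slater's condition and takes for granted that the Lagrangian attains its infimum in $t$. The latter fails in Example 3.1. For completeness, we show that our approach also covers every instance, bounded or not, in which these two steps are valid. The envelope is here taken in the affine sense, which is the one used in that proof.

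**Proposition 3.2** *Let Assumption 3.1 hold, and suppose that:*

*(i) $F(\bar y)<\bar t$ and $G(\bar t)<m$ for some $\bar y$ and $\bar t$;*

*(ii) for all $\gamma,\lambda\ge0$, the function $t\mapsto L(t,\gamma)-\lambda^\top t$ attains its infimum whenever it is bounded from below.*

*Then, on $X$, $W$ is the supremum of the affine underestimators of $f$ over $X$.*

*Proof* Let $x\in X$. For $(t,\gamma)$ feasible in (6), the function $w_{t,\gamma}$ is finite and convex, and by (8) it is at most $f$ on $X$. An affine function supporting it at $x$ is thus an underestimator with the same value at $x$. This gives one inequality.

Conversely, let $a$ be an affine underestimator, so that $a\le V$ by Proposition 3.1. For $\theta\in(0,1)$ put $z=(1-\theta)x+\theta\bar y$. The point $(1-\theta)F(x)+\theta\bar t$ satisfies all the constraints defining $T(z)$ strictly, and $V(z)\ge a(z)$ is finite. A convex program with finite value and a strictly feasible point has Lagrange multipliers [1, Theorem 28.2]. That is, for some $\gamma,\lambda\ge0$,

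$$V(z)=\inf_t\,\big[L(t,\gamma)+\lambda^\top(F(z)-t)\big].$$

By (ii) the infimum is attained at some $t$, where $\nabla_tL(t,\gamma)=\lambda$. Hence $(t,\gamma)$ is feasible in (6) and $V(z)=w_{t,\gamma}(z)$. By convexity of $w_{t,\gamma}$ and by (8),

$$a(z)\le w_{t,\gamma}(z)\le(1-\theta)W(x)+\theta h(\bar t).$$

Letting $\theta\to0$ gives $a(x)\le W(x)$. □

## 4 Conclusions and future work

For quadratic problems, the identity between the dualized maximin bound and the supremum of the convex Lagrangians follows from a midpoint inequality and a tangent plane, with no assumption on the data. For separable problems satisfying Assumption 3.1, the envelope is always the value of the convex program (7). The dual formula (6) of [2] is valid for bounded regions, and under the conditions of Theorem 3.1 or Proposition 3.2, but not in general. Since (7) is convex, whereas (6) need not be a convex problem in $(t,\gamma)$, it would be natural to test (7) within branch-and-bound codes.

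## References

1. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
2. Locatelli, M.: A new technique to derive tight convex underestimators (sometimes envelopes). Comput. Optim. Appl. **87**, 475–499 (2024)
3. Ben-Ameur, W., Ouorou, A., Wang, G.: Convex and concave envelopes: revisited and new perspectives. Oper. Res. Lett. **45**(5), 421–426 (2017)
4. Fujie, T., Kojima, M.: Semidefinite programming relaxation for nonconvex quadratic programs. J. Glob. Optim. **10**, 367–380 (1997)
5. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
6. Wang, A.L., Kılınç-Karzan, F.: On the tightness of SDP relaxations of QCQPs. Math. Program. **193**, 33–73 (2022). Numbering as in arXiv:1911.09195
7. Wang, A.L., Kılınç-Karzan, F.: On semidefinite descriptions for convex hulls of quadratic programs. arXiv:2403.04752 (2024)
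8. Locatelli, M.: Convex envelopes of separable functions over regions defined by separable functions of the same type. Optim. Lett. **12** (2018). https://doi.org/10.1007/s11590-018-1291-5
9. Ben-Tal, A., den Hertog, D., Laurent, M.: Hidden convexity in partially separable optimization. CentER Discussion Paper 2011-070, Tilburg University (2011)
10. Wolfe, P.: A duality theorem for non-linear programming. Q. Appl. Math. **19**, 239–244 (1961)
11. Kim, J., Tawarmalani, M., Richard, J.-P.P.: Convexification of permutation-invariant sets and an application to sparse PCA. arXiv:1910.02573 (version of August 2021)
12. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
13. McShane, E.J.: The Lagrange multiplier rule. Am. Math. Mon. **80**, 922–925 (1973)
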